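\documentclass[a4paper]{article}

\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amssymb, amsthm, amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\F}{\mathbb{F}}

\title{Graphs of quadratic order achieving the Stinson bound\\ for linear schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By the Stinson bound, every graph of maximal degree $\delta\ge2$ has a linear secret sharing scheme with information ratio at most $(\delta+1)/2$. Gyarmati and Ligeti found graphs on $2^\delta$ vertices for which no scheme does better. We prove that a graph achieving the bound has at least $\delta^2/2+\delta$ vertices, whether all schemes or only linear ones are admitted. For linear schemes, and more generally for schemes with additive reconstruction, this number is exactly the minimum whenever $\delta$ is a power of $4$. For the same schemes the minimum is $\Theta(\delta^2)$ for all $\delta$, in the worst case as well as in the average case. For unrestricted schemes we do not reach quadratic order. There we show that the bound is achieved by $\delta$-regular graphs of girth at least $g$ on at most $4\delta^{g+1}$ vertices, for every $g\ge3$.
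\end{abstract}

\section{Introduction}

In a secret sharing scheme, a notion due to Blakley \cite{blakley} and Shamir \cite{shamir}, every participant receives a share of a secret. Some coalitions can compute the secret from their shares, and in a perfect scheme all other coalitions learn nothing about it. We consider schemes on graphs: the participants are the vertices, and a coalition is to recover the secret exactly when it contains an edge.

The cost of a scheme is the size of the shares relative to the size of the secret. Optimizing the largest share gives the worst case information ratio of the graph, and optimizing the mean gives the average information ratio. Exact values are known for few families, such as trees \cite{trees} and cubes \cite{cube} in the worst case. Stinson \cite{stinson} proved that both ratios are at most $(\delta+1)/2$ if the maximal degree is $\delta$.

Building on work of van Dijk \cite{dijk}, Blundo et al.\ \cite{blundo} showed that this bound is achieved on roughly $6^\delta$ vertices. Gyarmati and Ligeti \cite{gl} reduced the order to $2^\delta$ in the worst case and to $3\cdot2^{\delta-1}$ in the average case. Csirmaz and Ligeti \cite{girth} gave examples of arbitrary girth, whose order is a tower function of $\delta$. In the opposite direction, the $O(n/\log n)$ bound for graphs on $n$ vertices \cite{erdospyber} shows that $\Omega(\delta\log\delta)$ vertices are necessary. Stinson's schemes are linear, and for linear schemes stronger lower bounds on the shares are available. Beimel, G\'al and Paterson \cite{bgp} obtained total share size $\Omega(n^{3/2})$ from graphs without short cycles; see \cite{multilinear} for secrets consisting of several field elements.

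We determine how small a graph achieving the Stinson bound can be when the schemes are linear. The result extends to additive schemes, in which the dealer is arbitrary and the two ends of an edge obtain the secret by adding two locally computed values. We first construct graphs achieving the bound for additive schemes, with the following numbers of vertices.
\begin{center}
\begin{tabular}{l|c|c}
 & every $\delta\ge2$ & special degrees ($t\ge1$)\\ \hline
worst case & $(1+o(1))\delta^2$ & $\delta^2/2+\delta$ for $\delta=4^t$\\
average case & $(2+o(1))\delta^2$ & $(\delta+1)^2$ for $\delta=4^t-1$
\end{tabular}
\end{center}
Then we prove that every graph of maximal degree $\delta\ge2$ with fewer than $\delta^2/2+\delta$ vertices has a linear scheme beating the Stinson bound. So the construction for $\delta=4^t$ cannot be improved by a single vertex. This lower bound also applies to unrestricted schemes, which are the setting of \cite{gl}, but the entries of the table are proved for additive schemes only. For unrestricted schemes we strengthen the result of \cite{gl} in another direction: the girth can be prescribed, with an order polynomial in $\delta$ for every fixed girth.

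\section{Preliminaries}

Graphs are finite and simple, random variables have finite ranges, $H$ is the Shannon entropy, and $\delta\ge2$ throughout.

\begin{definition}
A (perfect) \emph{scheme} on $G=(V,E)$ consists of jointly distributed shares $\xi_v$, $v\in V$, and a secret $\xi_s$ with $H(\xi_s)>0$, such that
\begin{itemize}
\item[(i)] $\xi_u$ and $\xi_v$ together determine $\xi_s$ for every edge $uv$;
\item[(ii)] $(\xi_v:v\in I)$ is independent of $\xi_s$ for every independent set $I\subseteq V$.
\end{itemize}
\end{definition}

We put $h(\cdot)=H(\cdot)/H(\xi_s)$, also for conditional entropies. Inside $h$, vertices and sets of vertices stand for their shares, $s$ stands for the secret, and juxtaposition denotes the joint variable.

\begin{definition}
A system of \emph{messages} assigns to each ordered pair of adjacent vertices $u,v$ a function $\mu_{uv}$ of $\xi_u$, such that $\mu_{uv}$ and $\mu_{vu}$ together determine $\xi_s$. Its \emph{defect} is the maximum of $h(\mu_{uv}\mid vs)$ over these pairs.

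A scheme is \emph{additive} if there are messages with $\mu_{uv}+\mu_{vu}=\xi_s$ in some abelian group. It is \emph{linear} if the secret and the shares are linear images, of any dimensions, of a uniformly random vector over a finite field.
\end{definition}

Every scheme has messages, for instance $\mu_{uv}=\xi_u$. An additive scheme has messages of defect $0$. A linear scheme is additive, because the secret is a linear function of $(\xi_u,\xi_v)$ for each edge $uv$.

\begin{definition}
The worst case and the average \emph{information ratio} of $G$ are
$$\sigma(G)=\inf\max_{v\in V}h(v),\qquad \overline\sigma(G)=\inf\frac1{|V|}\sum_{v\in V}h(v),$$
with the infima running over all schemes on $G$. We write $\sigma_+,\overline\sigma_+$ for the infima over additive schemes and $\lambda,\overline\lambda$ for the infima over linear schemes.
\end{definition}

Thus $\sigma\le\sigma_+\le\lambda$, the same holds for the averages, and each average ratio is at most its worst case counterpart.

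Upper bounds will come from two kinds of small schemes. A complete multipartite graph has a linear scheme with $h(v)=1$ for all $v$ over every large enough field: give one share of Shamir's scheme of threshold $2$ to each class. The \emph{net} is a triangle $a_1a_2a_3$ with three pendant edges $a_ix_i$. Its information ratio is known to be below $2$, see \cite{dkst,impossibility}. We use the following explicit scheme, built in the manner of \cite{dkst}.

\begin{lemma}\label{lem:net}
Over every finite field the net has a linear scheme with a two-dimensional secret and with $h(a_1)=3/2$, $h(a_2)=h(a_3)=2$ and $h(x_i)=1$.
\end{lemma}

\begin{proof}
Let $s_1,s_2,k,r,p,e_1,e_2,e_3$ be independent and uniform. The secret is $(s_1,s_2)$ and the shares are
$$\begin{array}{ll}
a_1:\ k,\ p,\ e_1 & x_1:\ p+s_1+s_2,\ e_1+s_1\\
a_2:\ k+s_1,\ r,\ p+s_1+s_2,\ e_2 & x_2:\ r+k,\ e_2+s_2\\
a_3:\ k+s_2,\ r+k,\ p+s_1+s_2,\ e_3\qquad & x_3:\ r,\ e_3+s_1.
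\end{array}$$
Each edge at $a_1$ learns $s_1+s_2$ and one of $s_1,s_2$. Each of the other three edges learns $k$, and then both $s_1$ and $s_2$.

The maximal independent sets are $x_1x_2x_3$, $a_1x_2x_3$, $a_2x_1x_3$ and $a_3x_1x_2$. Any shift of the secret can be hidden from them by a suitable shift of, respectively, $(p,e_1,e_2,e_3)$, $(e_2,e_3)$, $(k,p,e_1,e_3)$ and $(k,r,p,e_1,e_2)$. Hence their shares are independent of the secret.
\end{proof}

A \emph{block} of $G$ is a subgraph, not necessarily induced, which is complete multipartite or a net, together with the above scheme on it. The \emph{load} of a vertex in a block is its value of $h$, and it is $0$ outside the block. A \emph{decomposition} gives non-negative rational weights to blocks so that the blocks containing any given edge have total weight at least $1$. The load of a vertex in a decomposition is the weighted sum of its loads in the blocks.

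\begin{theorem}[Stinson \cite{stinson}]\label{thm:stinson}
If $G$ has a decomposition with all loads at most $L$, then $\lambda(G)\le L$. In particular $\lambda(G)\le(\delta+1)/2$ if $G$ has maximal degree $\delta$.
\end{theorem}

We recall the argument, since one of our blocks has a two-dimensional secret. Choose a positive integer $k$ such that $kw$ is an even integer for every weight $w$. Let the secret be uniform in $\F^k$, where $\F$ is a large finite field. Assign $kw$ linear forms of the secret to each block of weight $w$, so that any $k$ of all these forms are linearly independent, and share the forms on their blocks with independent randomness. Every edge recovers at least $k$ forms, and an independent set learns nothing.

The Stinson bound comes from the \emph{standard decomposition}, in which the star formed by all edges at a vertex has weight $1/2$, for every vertex. The load of $v$ is then at most $(\deg v+1)/2$.

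For lower bounds we need the following well-known inequality.

\begin{lemma}\label{lem:gain}
Let $X,Y,Z$ be random variables. If the secret is independent of $(X,Z)$ and of $(Y,Z)$, and is determined by $(X,Y)$, then
$$h(X\mid Zs)\ge 1+h(X\mid YZs).$$
\end{lemma}

\begin{proof}
$h(X\mid Zs)=h(X\mid Z)\ge h(X\mid YZ)=h(Xs\mid YZ)=1+h(X\mid YZs)$.
\end{proof}

With $X=\mu_{uv}$, $Y=\xi_v$ and $Z$ constant we get
\begin{equation}\label{eq:message}
h(\mu_{uv})\ge1+h(\mu_{uv}\mid vs).
\end{equation}
So each message is at least as large as the secret, and messages with $h(\mu_{uv})\le1+\varepsilon$ have defect at most $\varepsilon$.

\section{Results}

The first two subsections give the graphs of quadratic order, and the third gives the matching lower bound. The last subsection deals with unrestricted schemes and does not depend on the others.

\subsection{Construction for the worst case}

The graph of \cite{gl} is a cube with a pendant edge at each vertex. For additive schemes it is enough to keep the following local features of that graph.

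\begin{definition}
A graph is \emph{alternating} if its edges have a linear order in which no $4$-cycle contains three consecutive edges $e_1<e_2<e_3$.

A \emph{$\delta$-core} of a triangle-free graph $G$ is a non-empty induced subgraph $K$ which is alternating and $(\delta-1)$-regular, and in which every vertex $v$ has a neighbor $v^*\notin K$ such that the edge $vv^*$ lies on no $4$-cycle of $G$.
\end{definition}

The next lemma tests an edge against an independent set made of neighbors of its two ends. This idea goes back to \cite{bgp}, and the messages play the part of the common informations used in \cite{fkmp}. The edge order lets the argument work without loss in the presence of $4$-cycles, of which our optimal graphs have many.

\begin{lemma}\label{lem:core}
Let $K$ be a $\delta$-core of a triangle-free graph $G$. Every scheme on $G$ having messages of defect $\varepsilon$ satisfies
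$$\frac1{|K|}\sum_{v\in K}h(v)\ge\frac{\delta+1}2-\delta\varepsilon.$$
\end{lemma}

\begin{proof}
Let $N(u)$ be the set of neighbors of $u$ in $K$. For an edge $uv$ of $K$ put
\begin{align*}
L(u,v)&=\{u^*\}\cup\{z\in N(u):uz<uv\},\\
R(u,v)&=\{u^*\}\cup\{z\in N(u):uz>uv\}.
\end{align*}
We claim that $I=L(u,v)\cup R(v,u)$ is independent. Each of its two parts is independent, as $G$ has no triangles. An edge between $z\in L(u,v)$ and $z'\in R(v,u)$ would close a $4$-cycle $zuvz'$. This cycle contains neither $uu^*$ nor $vv^*$, so it lies in $K$ and has $zu<uv<vz'$, which is impossible. Consequently
\begin{equation}\label{eq:edge}
h(\mu_{vu}\mid L(u,v))+h(\mu_{uv}\mid R(v,u))\ge h(\mu_{vu}\mu_{uv}\mid I)\ge h(s\mid I)=1.
\end{equation}

For $u\in K$ let $M_u$ consist of the $\delta$ messages $\mu_{zu}$ with $z\in N(u)\cup\{u^*\}$. Their senders form an independent set, so
$$h(M_u)=h(M_u\mid s)\le h(u)+h(M_u\mid us)\le h(u)+\delta\varepsilon.$$
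Expand $h(M_u)$ by the chain rule, taking $\mu_{u^*u}$ first and the other messages in increasing order of their edges. The first term is at least $1$ by (\ref{eq:message}). No later term grows if the messages in its condition are replaced by the shares of their senders. The same can be done with the decreasing order. Hence
\begin{align}
h(u)+\delta\varepsilon&\ge1+\sum_{v\in N(u)}h(\mu_{vu}\mid L(u,v)),\label{eq:up}\\
h(u)+\delta\varepsilon&\ge1+\sum_{v\in N(u)}h(\mu_{vu}\mid R(u,v)).\label{eq:down}
\end{align}
Add (\ref{eq:up}) and (\ref{eq:down}) over all $u\in K$. The conditional entropies group into the left hand sides of (\ref{eq:edge}), one for each of the $(\delta-1)|K|$ ordered pairs of adjacent vertices. Therefore
$$2\sum_{u\in K}h(u)+2\delta\varepsilon|K|\ge2|K|+(\delta-1)|K|,$$
as required.
\end{proof}

Our cores have vertex sets of the form $X\times\F_q$. The \emph{fibers} $\{x\}\times\F_q$ are independent, and any two of them are joined by a perfect matching. Such a graph is $(|X|-1)$-regular, and two vertices of the same fiber have no common neighbor.

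To show that a graph is alternating, we label its edges by elements of an ordered set so that on every $4$-cycle two opposite edges have smaller labels than both of the other two. Ordering the edges by their labels, with ties broken arbitrarily, then gives the required order.

Let $q=2^m$ with $m$ odd, and put $B(a,b)=a^2b+ab^2$ for $a,b\in\F_q$. The graph $P_q$ has $X=\F_q\times\{0,1\}$. Two vertices $(a,i,y)$ and $(b,j,y')$ of different fibers are adjacent if
$$y+y'=\begin{cases}B(a,b)&\text{for }i=j,\\ (a+b)^3&\text{for }i\ne j.\end{cases}$$
This is a distance-regular graph of de Caen, Mathon and Moorhouse \cite{dcmm}, related to the Preparata codes. We verify directly all the properties that we need.

\begin{lemma}\label{lem:preparata}
$P_q$ is triangle-free and alternating.
\end{lemma}

\begin{proof}
The form $B$ is symmetric and additive in each variable, $B(a,a)=0$, and $(a+b)^3=a^3+b^3+B(a,b)$. For $u\ne0$ we have $B(u,uw)=u^3(w^2+w)$. As $m$ is odd, $w^2+w+1$ has no root in $\F_q$. So for $u\ne0$ and all $z$,
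\begin{equation}\label{eq:B}
B(u,z)=0\iff z\in\{0,u\},\qquad\text{and}\qquad B(u,z)\ne u^3.
\end{equation}

Call $i$ the side of the vertex $(a,i,y)$. Consider a path of length two from the fiber $(a,i)$ to a different fiber $(c,i)$ on the same side, and put $u=a+c\ne0$. If the middle vertex is in the fiber $(b,j)$, then the last coordinate changes along the path by
\begin{equation}\label{eq:path}
\begin{cases}
B(a,b)+B(b,c)=B(u,b)&\text{for }j=i,\\
(a+b)^3+(b+c)^3=u^3+B(u,a+b)&\text{for }j\ne i.
\end{cases}
\end{equation}

A triangle would have two vertices on the same side, say in the fibers $(a,i)$ and $(c,i)$. The edge between them changes the last coordinate by $B(a,c)=B(u,a)$. By (\ref{eq:B}) this equals (\ref{eq:path}) only if $j=i$ and $b\in\{a,c\}$. Then the third vertex shares a fiber with one of the other two, so there are no triangles.

Label the edges between the fibers $(a,i)$ and $(b,j)$ by $(|i-j|,\,a+b)$. Order the labels lexicographically, using any order on $\F_q$. The vertices of a $4$-cycle lie in four different fibers, say $(a,i),(b,j),(c,k),(d,l)$ in this cyclic order.

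If $i\ne k$ and $j\ne l$, then the first entries of the labels alternate between $0$ and $1$ around the cycle, which is enough. Otherwise we may assume $i=k$. The two paths between $(a,i)$ and $(c,i)$ give the same value in (\ref{eq:path}). By (\ref{eq:B}) this forces $j=l$ and then $b+d=a+c\neq 0$. Hence opposite edges have equal labels and consecutive edges have different labels, which is again enough.
\end{proof}

For the remaining degrees let $q\ge\delta$ be a prime other than $3$, and let $X\subseteq\F_q$ have $\delta$ elements. In the graph $Q_{\delta,q}$, two vertices $(x,y)$ and $(x',y')$ of different fibers are adjacent if $y'-y=(x'-x)^3$.

\begin{lemma}\label{lem:cubic}
$Q_{\delta,q}$ is triangle-free and alternating.
\end{lemma}

\begin{proof}
Along a cycle, the steps $p_i\ne0$ of the first coordinate satisfy $\sum p_i=\sum p_i^3=0$. For three steps with sum $0$ we have $\sum p_i^3=3p_1p_2p_3\ne0$, so there are no triangles. For four steps with sum $0$,
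$$\sum p_i^3=-3(p_1+p_2)(p_2+p_3)(p_1+p_3).$$
Opposite vertices of a $4$-cycle are in different fibers, so $p_1+p_2\ne0$ and $p_2+p_3\ne0$. It follows that $p_3=-p_1$, $p_4=-p_2$ and $p_2\ne\pm p_1$. Label an edge with step $p$ by $\{p,-p\}$ and order the labels arbitrarily. On each $4$-cycle opposite edges then have equal labels and consecutive edges have different labels.
\end{proof}

\begin{theorem}\label{thm:worst}
There is a graph $G$ of maximal degree $\delta$ with
$$\sigma_+(G)=\lambda(G)=\frac{\delta+1}2$$
which has
\begin{itemize}
\item[(a)] exactly $\delta^2/2+\delta$ vertices, if $\delta=4^t$ with $t\ge1$;
\item[(b)] at most $\delta(q+2)=(1+o(1))\delta^2$ vertices, for every $\delta\ge2$, where $q$ is the least prime with $q\ge\delta$ and $q\ne3$.
\end{itemize}
More generally, every scheme on $G$ having messages of defect $\varepsilon$ has a share with $h(v)\ge(\delta+1)/2-\delta\varepsilon$.
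\end{theorem}

\begin{proof}
In case (a) let $q=\delta/2=2^{2t-1}$ and $K=P_q$. In case (b) let $K=Q_{\delta,q}$; here $q<2\delta$ by Bertrand's postulate, and $q=(1+o(1))\delta$ by the prime number theorem. In both cases $K$ has $\delta$ fibers.

Split each fiber into $\lceil q/\delta\rceil$ parts of size at most $\delta$. For each part add a new vertex joined to all vertices of that part. The resulting graph $G$ has maximal degree $\delta$ and $\delta(q+\lceil q/\delta\rceil)$ vertices, which gives the stated orders.

Two neighbors of a new vertex are non-adjacent and have no other common neighbor. So the new vertices lie on no triangle and on no $4$-cycle. By Lemmas \ref{lem:preparata} and \ref{lem:cubic}, $G$ is triangle-free and $K$ is a $\delta$-core of it. Lemma \ref{lem:core} gives the last statement, and with $\varepsilon=0$ it gives $\sigma_+(G)\ge(\delta+1)/2$. Theorem \ref{thm:stinson} gives $\lambda(G)\le(\delta+1)/2$.
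\end{proof}

\subsection{Construction for the average case}

As in \cite{gl}, we let copies of the core supply each other's outer neighbors. Here two copies suffice.

\begin{theorem}\label{thm:average}
There is a $\delta$-regular graph $G$ with
$$\overline\sigma_+(G)=\overline\lambda(G)=\frac{\delta+1}2$$
which has
\begin{itemize}
\item[(a)] $(\delta+1)^2$ vertices, if $\delta=4^t-1$ with $t\ge1$;
\item[(b)] $2\delta q=(2+o(1))\delta^2$ vertices, for every $\delta\ge2$, with $q$ as in Theorem \ref{thm:worst}(b).
\end{itemize}
\end{theorem}

\begin{proof}
In case (a) let $q=(\delta+1)/2$. Obtain $K$ from $P_q$ by deleting the edges between the fibers $(a,0)$ and $(a,1)$ for every $a$, and put $\psi(a,i)=a$. In case (b) let $K=Q_{\delta,q}$ and $\psi(x)=x$. In both cases $K$ is $(\delta-1)$-regular, triangle-free and alternating. Moreover $\psi:X\to\F_q$ takes different values on any two fibers joined by edges.

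An edge between two given fibers has a prescribed difference of last coordinates. Therefore the bijection $\varphi(x,y)=(x,y+\psi(x))$ maps every edge of $K$ to a non-edge.

Let $G$ consist of two copies of $K$, with each vertex $v$ of the first joined to the vertex $\varphi(v)$ of the second. Then $G$ is $\delta$-regular and has the stated order. A cycle uses an even number of the new edges, and these form a matching. Hence no triangle uses them, and a $4$-cycle using them would require an edge of $K$ whose image under $\varphi$ is an edge. So $G$ is triangle-free and both copies are $\delta$-cores. Apply Lemma \ref{lem:core} with $\varepsilon=0$ to each copy, and Theorem \ref{thm:stinson} to $G$.
\end{proof}

\subsection{Lower bound for the number of vertices}

In this subsection $G$ has maximal degree $\delta$ and $\lambda(G)=L$, where $L=(\delta+1)/2$. Call a vertex \emph{loose} if its load is below $L$ in some decomposition whose loads are all at most $L$. Call the other vertices \emph{tight}. The standard decomposition shows that tight vertices have degree $\delta$.

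\begin{lemma}\label{lem:tight}
There is a tight vertex. If a decomposition has load at most $L$ at every tight vertex, then it has load exactly $L$ at every tight vertex.
\end{lemma}

\begin{proof}
Average the standard decomposition with one witnessing decomposition for each loose vertex. The result $D_0$ has all loads at most $L$, and loads below $L$ at all loose vertices. By Theorem \ref{thm:stinson} some vertex is tight.

Let $D$ be as in the statement. For a small rational $\eta>0$, all loads of $(1-\eta)D_0+\eta D$ are at most $L$. If $D$ had load below $L$ at a tight vertex, this mixture would show that vertex to be loose.
\end{proof}

\begin{lemma}\label{lem:orient}
No block has an orientation in which the in-degree is at least the load at each tight vertex of the block, and larger than the load at one of them.
\end{lemma}

\begin{proof}
Add the block with weight $1/2$ to the standard decomposition. For every arc $u\to v$, delete the leaf $v$ from the star centered at $u$. The edge $uv$ is still covered by the block and by the star centered at $v$, so we have a decomposition. A vertex gains half of its load in the block and loses at least half of its in-degree. This contradicts Lemma \ref{lem:tight}.
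\end{proof}

\begin{lemma}\label{lem:local}
Let $v$ be a tight vertex.
\begin{itemize}
\item[(a)] At most one neighbor of $v$ is loose.
\item[(b)] A vertex $u\ne v$ has at most two common neighbors with $v$. It has at most one if it is loose or adjacent to $v$, and none if it is both.
\item[(c)] The vertex $v$ is not in the triangle of a net whose three pendant vertices are loose.
\item[(d)] Some edge at $v$ lies on no cycle of length $3$ or $4$.
\end{itemize}
\end{lemma}

\begin{proof}
For (a), (b) and (c) we exhibit an orientation forbidden by Lemma \ref{lem:orient}.

(a) If $x$ and $y$ are loose neighbors, take the path $x\to v\leftarrow y$.

(b) Let $z_1,z_2,\dots$ be the common neighbors. The four excluded situations give the following complete multipartite blocks.
\begin{center}
\begin{tabular}{lll}
$u$ arbitrary & $K_{2,3}$: & $v\to z_1\to u\to z_2\to v$, \ $u\to z_3\to v$\\
$u$ adjacent to $v$ & $K_{1,1,2}$: & $v\to z_1\to u\to z_2\to v$, \ $u\to v$\\
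$u$ loose & $K_{2,2}$: & $u\to z_1\to v$, \ $u\to z_2\to v$\\
$u$ loose and adjacent & $K_3$: & $u\to z_1\to v$, \ $u\to v$
\end{tabular}
\end{center}
In each of them $v$ has in-degree $2$, and only a loose vertex has in-degree $0$.

(c) Use Lemma \ref{lem:net} with $a_1=v$. Orient the triangle cyclically and the pendant edges towards the triangle. The vertices of the triangle have in-degree $2$ and loads $3/2,2,2$.

(d) Give all cycles of length $3$ or $4$ in $G$ the same positive rational weight; these cycles are complete multipartite. Take the weight so small that the total weight $c_e$ on each edge $e$ is at most $1$.

At each vertex $u$, choose nested stars centered at $u$ which cover every edge $uz$ with weight $(1-c_{uz})/2$ and have total weight $\max_z(1-c_{uz})/2$. Together with the cycles they form a decomposition. The load of a non-isolated vertex $u$ is
$$\sum_z\frac{c_{uz}}2+\sum_z\frac{1-c_{uz}}2+\max_z\frac{1-c_{uz}}2=\frac{\deg u+1-\min_zc_{uz}}2\le L,$$
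where $z$ runs over the neighbors of $u$. Since $v$ is tight, $c_{vz}=0$ for some $z$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $G$ have maximal degree $\delta\ge2$. If any of the ratios $\sigma,\sigma_+,\lambda,\overline\sigma,\overline\sigma_+,\overline\lambda$ of $G$ equals $(\delta+1)/2$, then the number $n$ of vertices of $G$ satisfies
$$n\ge\frac{\delta^2}2+\delta.$$
\end{theorem}

\begin{proof}
The largest of the six ratios is $\lambda$, so $\lambda(G)=(\delta+1)/2$ and the lemmas above apply. We distinguish two cases.

\emph{Case 1: some tight vertex $v$ has only tight neighbors.} Let $t$ be the number of triangles at $v$. Let $n_j$ be the number of vertices at distance two from $v$ having exactly $j$ common neighbors with $v$. By Lemma \ref{lem:local}(b) only $j=1,2$ occur. All neighbors of $v$ have degree $\delta$, so counting the paths of length two from $v$ gives
$$2t+n_1+2n_2=\delta(\delta-1).$$

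Let $vw$ be the edge from Lemma \ref{lem:local}(d). Each triangle at $v$, and each vertex counted by $n_2$, determines a pair of neighbors of $v$ not containing $w$. By Lemma \ref{lem:local}(b), two neighbors of $v$ have at most one common neighbor besides $v$, and none if they are adjacent. So these pairs are distinct, and $t+n_2\le\binom{\delta-1}2$. By the same lemma each edge at $v$ is in at most one triangle, so $2t\le\delta-1$. Hence
$$n_1+n_2=\delta(\delta-1)-t-(t+n_2)\ge\frac{\delta^2-1}2,$$
and $n\ge1+\delta+n_1+n_2>\delta^2/2+\delta$.

\emph{Case 2: every tight vertex has a loose neighbor.} Let $U$ and $W$ be the sets of tight and of loose vertices. By Lemma \ref{lem:local}(a), each $v\in U$ has exactly one loose neighbor $v^*$, so $G[U]$ is $(\delta-1)$-regular.

If $u,v\in U$ are at distance one or two in $G[U]$, then $u^*\ne v^*$. Indeed, suppose $u^*=v^*$. At distance one, $v$ and $v^*$ would have the common neighbor $u$. At distance two, the middle vertex and $v^*$ would have the two common neighbors $u$ and $v$. Both contradict Lemma \ref{lem:local}(b).

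Applying this to a vertex and its neighbors in $G[U]$ gives $|W|\ge\delta$. It also shows that a triangle in $G[U]$ would extend to a net with loose pendant vertices. So $G[U]$ is triangle-free by Lemma \ref{lem:local}(c).

Let $r\ge1$ be the largest number of tight neighbors of a loose vertex, and choose $v\in U$ such that $v^*$ has $r$ of them. In $G[U]$ there are $\delta-1$ vertices at distance one from $v$. By Lemma \ref{lem:local}(b) there are at least $(\delta-1)(\delta-2)/2$ at distance two. The other $r-1$ tight neighbors of $v^*$ are not among these. Therefore
$$|U|\ge\binom\delta2+r,\qquad |W|\ge\max\left\{\delta,\frac{|U|}r\right\}.$$
If $r\ge\delta/2$, then $n\ge\binom\delta2+\delta/2+\delta=\delta^2/2+\delta$. If $r<\delta/2$, then
$$n\ge\binom\delta2+r+\frac1r\binom\delta2+1=\frac{\delta^2}2+\delta+\frac{(\delta/2-r)(\delta-1-r)}r\ge\frac{\delta^2}2+\delta.$$
This settles both cases.
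\end{proof}

Theorems \ref{thm:worst}, \ref{thm:average} and \ref{thm:lower} together give our main result.

\begin{corollary}\label{cor:main}
Consider either linear schemes or additive schemes. The least order of a graph of maximal degree $\delta$ with information ratio $(\delta+1)/2$ is $\Theta(\delta^2)$, in the worst case and in the average case. If $\delta=4^t$ with $t\ge1$, then in the worst case it is exactly $\delta^2/2+\delta$.
\end{corollary}

\subsection{Construction for large girth}

From now on the schemes are arbitrary. We show that every $\delta$-regular graph has a covering graph with at most $\delta^3$ sheets which achieves the Stinson bound. The entropy step below is the induction step of Csirmaz \cite{cube} and of \cite{gl}, written for a single edge. Convex position keeps increasing paths from closing into cycles, as it does in the construction of Suk and Tomon \cite{suktomon}.

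For $T\subseteq\{1,\dots,\delta\}$ put $\Sigma T=\sum_{j\in T}(1,j)\in\mathbb Z^2$, and let $p_i=\Sigma\{1,\dots,i\}$, with $p_0=(0,0)$. Put $M=\lfloor\delta^2/4\rfloor+1$. Let $\Gamma$ be the quotient of $\mathbb Z^2$ by the lattice generated by $p_\delta$ and $(0,M)$. Then $|\Gamma|=\delta M\le\delta^3/2$.

Let $F$ be a $\delta$-regular bipartite graph with classes $A_0$ and $B_0$. By K\H{o}nig's theorem its edges split into perfect matchings, which we color $0,\dots,\delta-1$. The graph $\widetilde F$ has the classes $A=A_0\times\Gamma$ and $B=B_0\times\Gamma$. For each edge $a_0b_0$ of color $i$ and each $x\in\Gamma$, it has an edge of color $i$ from $(a_0,x)$ to $(b_0,x+p_i)$. We write $\pi(v)$ for the $\Gamma$-coordinate of a vertex $v$.

Define sets $Z_v^i\subseteq A$ for $0\le i\le\delta$ as follows. Let $Z_v^0=\emptyset$. For each edge $ab$ of color $i$, with $a\in A$, let
$$Z_a^{i+1}=Z_a^i\cup Z_b^i,\qquad Z_b^{i+1}=Z_a^{i+1}\cup\{a\}.$$

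\begin{lemma}\label{lem:avoid}
Let $0\le i\le\delta$, and let $ab$ be an edge of color $i\bmod\delta$ with $a\in A$. Then $Z_a^i$ contains no neighbor of $b$.
\end{lemma}

\begin{proof}
The case $i=0$ is trivial. For $i\ge1$ and all $a\in A$, $b\in B$ we claim that
\begin{align*}
z\in Z_a^i&\ \Longrightarrow\ \pi(a)-\pi(z)=-\Sigma T&&\text{for some }\emptyset\ne T\subseteq\{1,\dots,i-1\},\\
z\in Z_b^i&\ \Longrightarrow\ \pi(b)-\pi(z)=p_{i-1}-\Sigma T&&\text{for some }T\subseteq\{1,\dots,i-1\}.
\end{align*}
For $i=1$ this holds because $Z_a^1$ is empty and $Z_b^1$ consists of the neighbor of $b$ in color $0$. For the step from $i$ to $i+1$, let $ab$ have color $i$. If $z\in Z_b^i$, then
$$\pi(a)-\pi(z)=p_{i-1}-p_i-\Sigma T=-\Sigma(T\cup\{i\}).$$
This proves the first implication for $i+1$. The second follows by adding $p_i$, with $T=\emptyset$ for $z=a$.

Now let $ab$ be as in the lemma. Since $p_\delta=p_0$ in $\Gamma$, we have $\pi(b)=\pi(a)+p_i$. So for $z\in Z_a^i$ we get $\pi(b)-\pi(z)=\Sigma S$, where $S=\{1,\dots,i\}\setminus T$. The set $S$ contains $i$ and omits a smaller positive integer. Thus $S$ is not an initial segment, and $|S|\le\delta-1$.

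If $z$ were adjacent to $b$, then $\Sigma S=p_j$ in $\Gamma$ for some $0\le j\le\delta-1$. The first coordinates give $|S|=j$. The second coordinates then show that $M$ divides $\sum_{k\in S}k-(1+\dots+j)$. But this number is at least $1$ and at most $j(\delta-j)<M$.
\end{proof}

\begin{lemma}\label{lem:cover}
Every scheme on $\widetilde F$ satisfies $\sum_v h(v)\ge(\delta+1)|A|$.
\end{lemma}

\begin{proof}
Put $\Phi_i=\sum_vh(v\mid Z_v^is)$, so that $\sum_vh(v)\ge\Phi_0$. Let $ab$ have color $i$, and write $Z=Z_a^{i+1}$. The sets $Z_a^i\cup\{a\}$ and $Z_a^i\cup\{b\}$ are independent, the latter by Lemma \ref{lem:avoid}. Lemma \ref{lem:gain}, further conditioning and the chain rule give
\begin{align*}
h(a\mid Z_a^is)+h(b\mid Z_b^is)&\ge1+h(a\mid bZs)+h(b\mid Zs)\\
&=1+h(a\mid Zs)+h(b\mid aZs).
\end{align*}
Summing over the edges of color $i$ gives $\Phi_i\ge|A|+\Phi_{i+1}$ for $0\le i<\delta$. Finally, Lemma \ref{lem:avoid} with $i=\delta$ and Lemma \ref{lem:gain} give $h(a\mid Z_a^\delta s)\ge1$ for every $a\in A$. Hence $\Phi_\delta\ge|A|$.
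\end{proof}

\begin{theorem}\label{thm:girth}
Let $\delta\ge2$. Every $\delta$-regular graph on $n$ vertices has a covering graph $G$ on at most $\delta^3n$ vertices with
$$\sigma(G)=\overline\sigma(G)=\frac{\delta+1}2.$$
In particular, for every $g\ge3$ there is a $\delta$-regular graph with these ratios which has girth at least $g$ and at most $4\delta^{g+1}$ vertices.
\end{theorem}

\begin{proof}
Let $F$ be the bipartite double cover of the given graph, and let $G=\widetilde F$. It has $2|A|=2n|\Gamma|\le\delta^3n$ vertices. Lemma \ref{lem:cover} and Theorem \ref{thm:stinson} give the ratios.

Passing to a covering graph does not decrease the girth. Erd\H{o}s and Sachs \cite{erdossachs} proved that there is a $\delta$-regular graph of girth at least $g$ on at most $4\sum_{i=1}^{g-2}(\delta-1)^i$ vertices. This number is at most $4\delta^{g-2}$, which gives the second statement.
\end{proof}

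Csirmaz and Ligeti \cite{girth} asked whether their recursive family has members of girth above $g$ and order about $\delta^g$. Theorem \ref{thm:girth} gives graphs of order at most $\delta^{g+O(1)}$ with the same ratio, but we do not claim that they belong to that family.

\section{Conclusion}

For linear and for additive schemes, the smallest graphs of maximal degree $\delta$ achieving the Stinson bound have $\Theta(\delta^2)$ vertices. In the worst case the minimum is exactly $\delta^2/2+\delta$ when $\delta$ is a power of $4$. For $\delta=16$ this is $144$, while the graph of \cite{gl} has $65536$ vertices.

The lower bound $\delta^2/2+\delta$ holds for unrestricted schemes too, and shows that the worst case graphs of \cite{gl} are the smallest possible for $\delta=2$ and $\delta=3$. We leave open whether quadratic order suffices for unrestricted schemes. By Theorem \ref{thm:worst} and (\ref{eq:message}), a scheme beating the Stinson bound on our worst case graphs cannot be additive, and on some edge it needs a message larger than the secret.

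\end{document}
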